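\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eff}{\mathrm{eff}_D}
\newcommand{\Ball}{\mathbb{B}_k}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\begin{center}
{\Large\textbf{Nearly $D$-optimal Designs for Non-linear Second-order Models on the $k$-dimensional Ball}}\\[1ex]
{\large\textbf{with applications to logit, probit and Poisson response surfaces}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:}
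Radloff and Schwabe determined locally $D$-optimal designs on the ball for non-linear models with a first-order predictor. They left interactions and quadratic terms open. We treat the full second-order predictor with arbitrary parameters and any smooth log-concave intensity function. In general no rotational symmetry is left. Nevertheless almost all observations can be taken on a single contour of the predictor on a sphere, which is located by two scalar equations. This contour always contains a $2^{k-1}$ factorial design. Together with $2k$ further points it has $D$-efficiency at least $1-(4\log k+5)/k$ for every parameter value. If the curvature of the predictor is not negligible against its slope, the contour and a bounded number of further points give efficiency $1-O(k^{-2}\log k)$. In this case we also obtain a formula for the optimal determinant which is correct up to a polynomial factor.
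\end{quotation}

\section{Introduction}

Radloff and Schwabe (2018a,b) studied designs on the unit ball $\Ball\subset\R^k$ when an observation at $x$ carries the information
\[
\lambda\big(\eta(x)\big)\,f(x)f(x)^\top,\qquad \eta(x)=f(x)^\top\beta .
\]
Here $\lambda$ is the intensity function, and their predictor $\eta$ is a polynomial of degree one. Of their conditions on $\lambda$ we need only the following two, for which we keep the original labels.
\begin{itemize}
\item[(A1)] $\lambda>0$ and $\lambda\in C^2(\R)$.
\item[(A4)] $\log\lambda$ is concave.
\end{itemize}
For the most common models their findings can be summarized as follows.

\begin{theorem}[Radloff and Schwabe, 2018a,b]
In the Poisson, logit and probit models with a non-constant first-order predictor, some locally $D$-optimal design is concentrated on the intersections of the unit sphere with two level sets of $\eta$. One of the two intersections may be a single point.
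\end{theorem}

These intersections are orbits of the rotations which fix the slope vector, and the proof rests on this invariance. Radloff and Schwabe (2023) added efficient exact designs for the same predictor.

Spherical regions are typical of response surface methodology, where the standard predictor is of second order. Both papers of 2018 close by pointing to this case, for which they expect interior support points or more complicated designs. The obstacle is that a quadratic polynomial in general shares no continuous symmetry with the ball.

For constant intensity the second-order problem was solved by Kiefer (1961). For non-linear models there are analytic results with one factor (Wu and Stufken, 2014), with an unbounded factor that enters linearly (Yang et al., 2011), and for Poisson regression with synergetic interactions (Freise et al., 2021). Full second-order models in several factors are treated numerically, see Atkinson and Woods (2015) and Chau et al.\ (2026). For polynomial regression there are also the semidefinite relaxations of De Castro et al.\ (2019). We know of no structural result which covers arbitrary parameters and any number of factors.

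Here we solve the second-order problem asymptotically in the number of factors. The level sets of $\eta$ keep their role after the symmetry is gone. Theorem~\ref{T2} gives a design on one level set, plus $2k$ points, whose efficiency tends to one uniformly in $\beta$ and $\lambda$. For curved predictors Theorem~\ref{T3} reduces the number of extra points to a constant and the loss of efficiency to $O(k^{-2}\log k)$. Theorem~\ref{T4} evaluates the optimal determinant, and Corollary~\ref{C1} describes where the optimal designs themselves put their weight.

\section{Model Description, Design, and Standardization}

Let $k\ge2$, and assume (A1) and (A4) throughout. The vector $f$ consists of the $p=(k+1)(k+2)/2$ monomials of degree at most two. We write
\[
\eta(x)=\beta_0+2b^\top x+x^\top Ax
\]
with a symmetric matrix $A$. A design $\xi$ is a probability measure on $\Ball$, with information matrix $M(\xi)=\int\lambda(\eta)ff^\top\D\xi$. By $\xi^*$ we denote any locally $D$-optimal design, that is, any maximizer of $\det M$. The efficiency
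\[
\eff(\xi)=\big(\det M(\xi)/\det M(\xi^*)\big)^{1/p}
\]
does not depend on the choice of basis for the quadratic polynomials.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\preceq$ for the Loewner order. For a matrix or tensor, $\|\cdot\|_F^2$ is the sum of the squared entries. A random vector $z$ is called \emph{standardized} if it has finite support, mean zero and covariance matrix $I$. Its third and fourth cumulant tensors are $\K_3(z)$ and $\K_4(z)$.
\end{notation}

We begin with the two equations which locate the design.

\begin{lemma}\label{L1}
There is exactly one pair $(\mu,\gamma)$ with $\mu\ge0$ and $\mu I-\gamma A\succ0$ for which the quantities
\begin{align*}
\Sigma&=\tfrac1{k+1}(\mu I-\gamma A)^{-1}, & m&=\gamma(\mu I-\gamma A)^{-1}b,\\
\rho&=(|m|^2+\tr\Sigma)^{1/2}, & c&=\eta(m)+\tr(A\Sigma)
\end{align*}
satisfy $\rho\le1$ and
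\begin{equation}\label{eq:system}
2\gamma=\frac{\lambda'(c)}{\lambda(c)},\qquad \mu(1-\rho)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Maximize
\[
\tfrac12\log\lambda\big(\beta_0+2b^\top m+\tr(AQ)\big)+\tfrac1{k+1}\log\det\begin{pmatrix}1&m^\top\\ m&Q\end{pmatrix}
\]
subject to $Q\succ mm^\top$ and $\tr Q\le1$. The feasible set is convex and bounded. The objective is strictly concave and tends to $-\infty$ when $\Sigma=Q-mm^\top$ becomes singular. Hence there is a unique maximizer, characterized by the Kuhn--Tucker conditions. With multiplier $\mu\ge0$ and $\gamma=\lambda'(c)/(2\lambda(c))$ these are
\[
\gamma A+\tfrac1{k+1}\Sigma^{-1}=\mu I,\qquad \gamma b=\tfrac1{k+1}\Sigma^{-1}m,\qquad \mu(1-\tr Q)=0 .
\]
This is the stated system. The maximizer determines $c$, then $\gamma$, and then $\mu$.
\end{proof}

We call
\[
\Con=\{x:\ |x|=\rho,\ \eta(x)=c\}\subset\Ball
\]
\emph{the contour}. We identify $x$ with its standardized coordinates $u=\Sigma^{-1/2}(x-m)$ and put
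\[
q(x)=\frac{\lambda(\eta(x))}{\lambda(c)},\qquad \chi(x)=q(x)\Big(\frac{1+|u|^2}{k+1}\Big)^2 .
\]
With $\bar a=\tr(A\Sigma)/\tr\Sigma$, the standardized curvature and slope are
\begin{equation}\label{eq:Bg}
B=(A-\bar aI)\Sigma,\qquad g=\frac{2k}{\tr\Sigma}\,\Sigma^{3/2}b .
\end{equation}
The matrix $B$ is symmetric and has trace zero. Finally let $h(u)=u^\top Bu+g^\top u$.

\begin{lemma}\label{L2}
On $\Ball$ we have $\chi(x)\le\exp(-2\mu(1-|x|^2))\le1$. Moreover
\[
\Con=\{u:\ |u|^2=k,\ h(u)=0\}.
\]
\end{lemma}

\begin{proof}
We claim that
\begin{align}
\frac{|u|^2-k}{k+1}&=\mu(|x|^2-\rho^2)-\gamma(\eta-c),\label{eq:id1}\\
h(u)&=(\eta-c)-\bar a(|x|^2-\rho^2).\label{eq:id2}
\end{align}
All four sides have expectation zero when $u$ is standardized, so it suffices to compare the non-constant terms. For \eqref{eq:id1} they agree by Lemma~\ref{L1}. For \eqref{eq:id2} put $\mu'=\mu-\gamma\bar a$. Then $(k+1)(\mu'\Sigma-\gamma B)=I$, and taking traces gives $(k+1)\mu'=k/\tr\Sigma>0$. Since $m=(k+1)\gamma\Sigma b$, it follows that
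\[
2\Sigma^{1/2}\big(b+(A-\bar aI)m\big)=2(k+1)\mu'\Sigma^{3/2}b=g ,
\]
which proves \eqref{eq:id2}. As $\mu'\ne0$, the two left-hand sides vanish together exactly when $|x|=\rho$ and $\eta=c$.

By \eqref{eq:id1} and $\mu\rho^2=\mu$,
\[
0<\frac{1+|u|^2}{k+1}=1-\mu(1-|x|^2)-\gamma(\eta-c)\le e^{-\mu(1-|x|^2)-\gamma(\eta-c)} .
\]
By (A4) and \eqref{eq:system} we have $q\le e^{2\gamma(\eta-c)}$. The bound on $\chi$ follows.
\end{proof}

The inequality $\chi\le1$ is a covering ellipsoid condition in the sense of Silvey (1980), for the first-order model with intensity $\sqrt q$. It bounds the information of every competing design.

A design on $\Con$ is singular, because $\eta-c$ vanishes there. The next lemma completes it. The factor $s!/s^s$ in the proof is familiar from the largest simplex problem (Nikolov, 2015).

\begin{lemma}\label{L3}
Let $\varphi$ be a vector of $p'<p$ linearly independent polynomials of degree at most two, with $q|\varphi|^2\le T\chi$ on $\Ball$. Let $\xi_0$ be a design on $\Con$, let $G=\int\varphi\varphi^\top\D\xi_0$ have eigenvalues $\nu_i$, and put
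\[
\Delta=\sum_i(\sqrt{\nu_i}-1)^2,\qquad s=p-p'+\#\{i:\nu_i<\tfrac14\}\le p-p'+4\Delta .
\]
Then there are $s$ points in $\Ball$ with the following property. The design $\xi$ which gives weight $1/p$ to each of them and weight $1-s/p$ to $\xi_0$ satisfies
\begin{equation}\label{eq:complete}
p\log\frac1{\eff(\xi)}+T\int(1-\chi)\,\D\xi^*\le T-\tr G+3\Delta+s\Big(2+\log\frac ps\Big).
\end{equation}
\end{lemma}

\begin{proof}
After an orthogonal transformation of $\varphi$ we may assume that $G$ is diagonal. Let $\varphi_+$ consist of the $p-s$ components with $\nu_i\ge\frac14$, and let $G_+$ be their block of $G$. The quadratic polynomials which are orthogonal to $\varphi_+$ in $L^2(\xi_0)$ form a complementary space, with basis $\psi_1,\dots,\psi_s$. We compute information matrices in the basis $(\varphi_+,\psi)$ and with intensity $q$.

Choose the points $x_1,\dots,x_s\in\Ball$ so as to maximize
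\[
\prod_i q(x_i)\cdot\det\big(\psi_j(x_i)\big)^2,
\]
and call the maximum $V>0$. The information matrix of $\xi_0$ dominates $\mathrm{diag}(G_+,0)$. The added points contribute a non-negative definite matrix whose $\psi$-block has determinant $V/p^s$. Taking the Schur complement of this block gives
\[
\det M(\xi)\ge(1-s/p)^{p-s}\det G_+\,\frac V{p^s}\ge e^{-s}\det G_+\,\frac V{p^s}.
\]

For $\xi^*$ the $\psi$-block has determinant
\[
\frac1{s!}\int\prod_iq(x_i)\det\big(\psi_j(x_i)\big)^2\,\xi^*(\D x_1)\cdots\xi^*(\D x_s)\le\frac V{s!}\le V\Big(\frac es\Big)^s .
\]
Its $\varphi_+$-block has trace at most $T\int\chi\,\D\xi^*$, so the logarithm of its determinant is at most $T\int\chi\,\D\xi^*-(p-s)$. By Fischer's inequality $\det M(\xi^*)$ is at most the product of the two block determinants. Thus \eqref{eq:complete} holds with $3\Delta$ replaced by
\begin{equation}\label{eq:spec}
\tr G-(p-s)-\log\det G_+=\sum_{\nu_i\ge1/4}(\nu_i-1-\log\nu_i)+\sum_{\nu_i<1/4}\nu_i .
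\end{equation}
Each summand is at most $3(\sqrt{\nu_i}-1)^2$. For the first sum this follows from $t-1-\log t\le(t-1)^2$ for $t\ge\frac12$, applied to $t=\sqrt{\nu_i}$.
\end{proof}

\section{Factorial Designs for Arbitrary Parameters}

A quadratic form is constant on the vertices of a centred box aligned with its eigenvectors. This observation is used in a well-known proof of the S-lemma (Ben-Tal and Nemirovski, 2001). To accommodate the linear term we give up one dimension and move the centre of the box along the ridge trace of Hoerl (1959).

\begin{lemma}\label{L4}
There are an orthonormal basis $e_0,\dots,e_{k-1}$ of $\R^k$ and a number $\tau\in[-1,1]$ such that $\Con$ contains the $2^{k-1}$ points
\begin{equation}\label{eq:box}
u=\tau e_0+\ell\,(\pm e_1\pm\dots\pm e_{k-1}),\qquad \ell=\Big(\frac{k-\tau^2}{k-1}\Big)^{1/2}\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
These points satisfy $|u|^2=k$. We show that $h=0$ can be achieved for every symmetric $B$ of trace zero and every $g$. By compactness it suffices to treat a dense set of pairs $(B,g)$. So let $B$ have extreme eigenvalues $b_-<0<b_+$, and let $g$ have non-zero components in both eigenspaces. For $1/b_-<t<1/b_+$ put
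\[
v=(I-tB)^{-1}g,\qquad e_0=v/|v|,\qquad \tau=t|v|/2 .
\]
Then $2\tau Be_0+g=v$ is parallel to $e_0$, and $g^\top e_0>0$. Let $e_1,\dots,e_{k-1}$ diagonalize the quadratic form $B$ on $e_0^\perp$. Since $\tr B=0$, the function $h$ takes at all points \eqref{eq:box} the same value
\[
\frac{k(\tau^2-1)}{k-1}\,e_0^\top Be_0+\tau\,g^\top e_0 .
\]
As $t$ runs through its interval, $\tau$ increases continuously from $-\infty$ to $\infty$. The displayed value is negative at $\tau=-1$ and positive at $\tau=1$. So it vanishes in between.
\end{proof}

In the original coordinates these points form a parallelotope inscribed in a sphere, hence a rectangular box. They are an ordinary two-level factorial design in rotated factors.

\begin{theorem}\label{T2}
Let $\beta$ be arbitrary. Let $\xi_0$ be the uniform design on the points \eqref{eq:box}, or on a fraction of resolution at least V. Adding $2k$ suitable points, each of weight $1/p$, gives a design $\xi$ with
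\[
\eff(\xi)\ge\exp\Big(-\frac{4\log k+5}{k}\Big)\ge1-\frac{4\log k+5}{k}.
\]
\end{theorem}

\begin{proof}
Put $z_i=e_i^\top u/\ell$ for $1\le i<k$, so that $|z|\le|u|$. Let $\varphi$ consist of $(1+|z|^2)/k$, the $z_i$, and the $z_iz_j$ with $i<j$. These $p'=1+\binom k2$ polynomials are orthonormal under $\xi_0$. Hence $G=I$, $\Delta=0$ and $s=2k$.

Maclaurin's inequality for the $k$ numbers $1,z_1^2,\dots,z_{k-1}^2$ gives $|\varphi|^2\le p'(1+|z|^2)^2/k^2$. So Lemma~\ref{L3} applies with $T=p'(k+1)^2/k^2$. We have $T-p'\le2p/k$ and $s/p\le4/k\le 2$, and $t(2-\log t)$ increases on $(0,e)$. Therefore the right-hand side of \eqref{eq:complete}, divided by $p$, is at most
\[
\frac2k+\frac4k\Big(2+\log\frac k4\Big)\le\frac{4\log k+5}k .\qedhere
\]
\end{proof}

Fractions of resolution V exist with $O(k^2)$ runs (Hedayat et al., 1999), so $\xi$ needs only $O(p)$ support points. The order $k$ of the number of added points cannot be lowered in general. If $A=0$ and $b\ne0$, the quadratic polynomials vanishing on a level set of $\eta$ form a space of dimension $k+1$. Every regular design then has at least $k+1$ support points outside that level set.

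\section{Composite Designs for Curved Predictors}

Much more is true when the curvature is not negligible against the slope, in the sense that
\begin{equation}\label{eq:curved}
|g|\le\kappa\,\|B\|_F
\end{equation}
for a fixed $\kappa\ge1$. This holds for every $A$ and $\beta_0$ when $b=0$. Further cases are given in Section~\ref{sec:ex}. From now on $C$ denotes constants which depend on $\kappa$ only and may change from line to line.

We shall construct a distribution on $\Con$ whose moments up to order four are close to those of the standard normal distribution. A factorial design falls short of this because its squared coordinates do not vary. As in the central composite designs of Box and Wilson (1951), we add configurations which are stretched along one axis. Here they must also respect two linear constraints.

\begin{lemma}\label{L5}
Let $U$ be an $N\times2$ matrix. There is a finitely supported random vector $Y\in\R^N$ such that $U^\top Y$ is constant, $\E Y_i=1$ and $Y_i\ge\frac12$ for all $i$, at most one coordinate of $Y$ exceeds $\frac32$, and $\|\Cov Y-2I\|_F$ is bounded by an absolute constant.
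\end{lemma}

\begin{proof}
Put $\delta=1/3072$. We use the reweighting lemma of Cohen et al.\ (2015). It provides a diagonal matrix $W$ with entries in $[0,1]$, at most $2/\delta$ of its diagonal entries being different from one, such that the orthogonal projection $P$ onto the range of $WU$ has $P_{ii}\le\delta$ for all $i$.

Let $J=\{i:W_{ii}=1\}$, and let $e_i$ be the standard unit vectors. For $i\in J$ put
\[
v_i=W(I-P)e_i=e_i-WPe_i,\qquad a_i=(P_{ii}+1/N)^{1/2}.
\]
Then $U^\top v_i=0$ and $\sum a_i^2\le3$. Every entry of $WPe_i$ has modulus at most $\sqrt\delta\,a_i$, because $P_{ji}^2\le P_{jj}P_{ii}$.

Let $Z=v_i/(4\sqrt\delta\,a_i)$ with probability $32\delta a_i^2$ for $i\in J$, and $Z=0$ with the remaining probability. Then
\[
\E ZZ^\top=2\sum_{i\in J}v_iv_i^\top,\qquad |\E Z|=8\sqrt\delta\,\Big|W(I-P)\sum_{i\in J}a_ie_i\Big|\le8\sqrt{3\delta}=\tfrac14 .
\]
Put $Y_i=1+Z_i-\E Z_i$. The claims on the coordinates follow at once. The matrix with columns $v_i$ for $i\in J$, and zero columns otherwise, differs from $I$ by at most $\sqrt{2/\delta}+\sqrt2$ in $\|\cdot\|_F$. This bounds $\|\Cov Y-2I\|_F$.
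\end{proof}

Next we place a design on a quadric whose centre is at bounded distance from the origin.

\begin{lemma}\label{L6}
Let $\tilde B$ and $S$ be symmetric $N\times N$ matrices and let $y\in\R^N$, with $|y|\le K$ and $\|S-I\|_F\le K$. There is a standardized random vector $z$ such that
\begin{itemize}
\item[a)] $(z-y)^\top\tilde B(z-y)$ is constant, and $|\tilde B(z-y)|^2\ge\frac12\|\tilde B\|_F^2$;
\item[b)] $\|\K_3(z)\|_F$, $\|\K_4(z)\|_F$ and $\E(z^\top Sz-\tr S)^4$ are bounded in terms of $K$ only.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $\tilde B$ is diagonal. Take $Y$ from Lemma~\ref{L5}, with the diagonals of $\tilde B$ and $S$ as the columns of $U$. Given $Y$, let the $z_i$ be independent with values $y_i\pm(Y_i+y_i^2)^{1/2}$ and mean zero. Then $(z_i-y_i)^2=Y_i+y_i^2$, which gives a).

Since $z_i^2=Y_i+2y_iz_i$, the conditional moments of $z_i$ of orders two, three and four are $Y_i$, $2y_iY_i$ and $Y_i^2+4y_i^2Y_i$. So $z$ is standardized. Up to permutations of the indices, the only entries of $\K_3$ and $\K_4$ which can be non-zero are
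\[
\K_{iii}=2y_i,\qquad \K_{iijj}=\Cov(Y_i,Y_j)\quad(i\ne j),\qquad \K_{iiii}=\operatorname{Var}Y_i-2+4y_i^2 .
\]
This bounds both tensors. Finally
\[
z^\top Sz-\tr S=2\sum_jz_j\Big(S_{jj}y_j+\sum_{i<j}S_{ij}z_i\Big).
\]
Martingale differences $d_j$ satisfy $\|\sum d_j\|_{L^4}^2\le C_0\sum\|d_j\|_{L^4}^2$ with an absolute constant $C_0$, by the inequalities of Burkholder (1966) and Minkowski. We apply this to the sum over $j$, with $Y$ in the initial $\sigma$-field, and then to the sum over $i$, with $Y$ and $z_j$ in the initial $\sigma$-field. The sum of the squared coefficients is bounded, so it remains to bound $\E z_j^4$ and $\E z_i^4z_j^4$ for $i\ne j$. For this we use $\E(z_i^4\mid Y)\le(1+8K^2)Y_i^2$, the inequality $Y_i^2Y_j^2\le\frac94(Y_i^2+Y_j^2)$, and the boundedness of $\E Y_i^2$.
\end{proof}

The quadric $h=0$ may have a distant centre or none at all. We deal with this by mixing three designs of the preceding kind.

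\begin{lemma}\label{L7}
Let $\tr B=0$, $\|B\|_F=1$ and $|g|\le\kappa$, and let $k\ge k_0(\kappa)$ be sufficiently large. There is a standardized random vector $u$ with $h(u)=0$, $|\nabla h(u)|\ge1/C$ and
\[
\|\K_3(u)\|_F+\|\K_4(u)\|_F+\E(|u|^2-k)^4\le C .
\]
\end{lemma}

\begin{proof}
Put $\tau=1/(32\kappa)$ and $\delta=\tau^2/100$. Let $\mathcal E$ be the sum of the eigenspaces of $B$ with eigenvalues of modulus greater than $\delta$. Write
\[
g=-2Bu_0+g',\qquad u_0\in\mathcal E,\quad |u_0|\le\kappa/(2\delta),\quad g'\perp\mathcal E .
\]
If $g'=0$, Lemma~\ref{L6} with $\tilde B=B$, $S=I$ and $y=u_0$ gives the result, because the constant value of $h$ equals its mean $\tr B=0$.

Otherwise let $e=g'/|g'|$. Let $P_0$ and $P_1$ be the orthogonal projections onto $e^\perp$ and $\{e,Be\}^\perp$. As $e$ and $Be$ lie in $\mathcal E^\perp$, we have
\[
|e^\top Be|\le\delta,\qquad |\tr(BP_1)|\le2\delta,\qquad \|B-P_jBP_j\|_F\le3\delta\quad(j=0,1).
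\]
Replacing $h$ by $-h$ if necessary, we may assume that the positive part $B_+$ of $P_1BP_1$ satisfies $\|B_+\|_F^2\ge\frac12(1-3\delta)^2$. With $N=\tr P_1\ge k-2$ put $H=B_+-(\tr B_+/N)P_1$. Then
\[
\tr H=0,\qquad\|H\|_F\le1,\qquad -N^{-1/2}P_1\preceq H\preceq P_1,\qquad \tr(BH)\ge\tfrac14 .
\]

\emph{Step 1: means and covariances of the three components.}
Let $t$ take the values $\tau$ and $-2/\tau$ with mean zero, so that $\E t^2=2$. Put
\[
\theta(t)=-\frac{t^2e^\top Be+|g'|t+\tr(BP_1)}{\tr(BH)} .
\]
The numerator is at most $\frac1{16}$ for both values of $t$. Hence $-\frac14\le\theta\le C$, and also $|\E\theta|\le16\delta$. Define a random pair
\[
(\zeta,S)=\begin{cases}\big(te,\ P_1+\theta(t)H\big)&\text{with probability }\frac12,\\[0.5ex]
\big(0,\ 2P_0-P_1-(\E\theta)H\big)&\text{with probability }\frac12.\end{cases}
\]
Let $P=P_1$ in the first case and $P=P_0$ in the second. For large $k$ we have $\frac34P\preceq S\preceq CP$. Further $|\zeta|+\|S-I\|_F+|\tr S-k|\le C$, and
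\begin{equation}\label{eq:mix}
\E\zeta=0,\qquad\E(\zeta\zeta^\top+S)=I,\qquad h(\zeta)+\tr(BS)=0 .
\end{equation}
In the first case the last equation is the definition of $\theta$. In the second case it follows because the mean of its left-hand side is $\tr B=0$.

\emph{Step 2: the components.}
Fix $(\zeta,S)$ and let $\mathcal V$ be the range of $S$. It contains $u_0$ and is orthogonal to $e$, $\zeta$ and $B\zeta$. On $\mathcal V$ put $\tilde B=S^{1/2}BS^{1/2}$ and $y=S^{-1/2}u_0$. Then
\[
h(\zeta+S^{1/2}z)=h(\zeta)+(z-y)^\top\tilde B(z-y)-y^\top\tilde By\qquad(z\in\mathcal V).
\]
Take $z$ from Lemma~\ref{L6}, applied in $\mathcal V$, and set $u=\zeta+S^{1/2}z$. Then $h(u)$ is constant, and by \eqref{eq:mix} the constant is zero. We have $S^{1/2}\nabla h(u)=2\tilde B(z-y)$ and $\|\tilde B\|_F\ge\frac34(1-3\delta)$, so $|\nabla h(u)|\ge1/C$. From $|u|^2=|\zeta|^2+z^\top Sz$ we get $\E(|u|^2-k)^4\le C$.

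\emph{Step 3: the mixture.}
By \eqref{eq:mix} the mixture $u$ is standardized. Consider the function $w\mapsto\E\exp(w^\top u-|w|^2/2)$. For a single component, the first four derivative tensors of its logarithm at $w=0$ are $\zeta$, $S-I$, and the images of $\K_3(z)$ and $\K_4(z)$ under $S^{1/2}$. They are bounded in $\|\cdot\|_F$. The first four derivatives of the function itself are sums of tensor products of these, so they are bounded too. This property is preserved by mixing. For the mixture the first two derivatives vanish, and therefore the third and fourth equal $\K_3(u)$ and $\K_4(u)$.
\end{proof}

It remains to move this distribution onto the sphere $|u|^2=k$ without leaving the quadric.

\begin{theorem}\label{T3}
Assume \eqref{eq:curved}. There is a finitely supported design $\xi_0$ on the contour $\Con$ such that adding at most $C$ points, each of weight $1/p$, gives a design $\xi$ with
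\[
\det M(\xi)\ge k^{-C}\det M(\xi^*),\qquad\text{and hence}\qquad\eff(\xi)\ge1-\frac{2C\log k}{k^2}.
\]
The constant $C$ depends on $\kappa$, but not on $k$, $\beta$ or $\lambda$.
\end{theorem}

\begin{proof}
For $k<k_0(\kappa)$ this follows from Theorem~\ref{T2}, so let $k\ge k_0(\kappa)$. If $B\ne0$, we rescale $h$ so that $\|B\|_F=1$. If $B=0$, then $g=0$ and $\Con$ is the whole sphere $|u|^2=k$. In that case we work with any $B$ of trace zero and norm one, which only shrinks $\Con$.

Let the matrices $E_a$ form an orthonormal basis of the symmetric matrices of trace zero. Let $\varphi$ consist of the $u_i$ and the $u^\top E_au/\sqrt2$, so that $p'=p-2$. With $T=k(k+1)/2$ we have
\[
|\varphi|^2=|u|^2+\frac{k-1}{2k}|u|^4=T\Big(\frac{1+|u|^2}{k+1}\Big)^2-\frac{(|u|^2-k)^2}{2k(k+1)} .
\]
Thus $q|\varphi|^2\le T\chi$, and $\tr G=T$ for every design on $\Con$. By Lemma~\ref{L3} it suffices to find $\xi_0$ with $\Delta\le C$.

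Take $u$ from Lemma~\ref{L7}, let $\tilde u$ be a point of $\Con$ nearest to $u$, and let $\xi_0$ be the distribution of $\tilde u$. Since $u$ is standardized, the entries of $\E\varphi(u)\varphi(u)^\top-I$ are given by its cumulants, and
\begin{equation}\label{eq:frob}
\|\E\varphi(u)\varphi(u)^\top-I\|_F^2\le\|\K_3(u)\|_F^2+\tfrac14\|\K_4(u)\|_F^2\le C .
\end{equation}

We now bound $|\tilde u-u|$. Let $a\in(0,\frac12]$ be a lower bound for $|\nabla h(u)|^2$ which depends only on $\kappa$, and write $R=|u|^2-k$. Both $R$ and $g^\top u$ have bounded fourth moments. So the event
\[
\Omega=\big\{\max(|R|,|g^\top u|)\le a\sqrt k/8\big\}
\]
has probability at least $1-C/k^2$. The contour is the zero set of
\[
\Psi(v)=\Big(h(v),\ \frac{|v|^2-k}{2\sqrt k}\Big).
\]
The Jacobian $\Gamma$ of $\Psi$ at $u$ has rows $\nabla h(u)$ and $u/\sqrt k$. Since $h(u)=0$, their inner product is $-g^\top u/\sqrt k$. Hence on $\Omega$ the smallest singular value $\sigma$ of $\Gamma$ satisfies $\sigma^2\ge a/2$, and $|\Psi(u)|=|R|/(2\sqrt k)\le\sigma^2/8$.

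The remainder $r(v)=\Psi(u+v)-\Psi(u)-\Gamma v$ satisfies $|r(v)|\le2|v|^2$. With the Moore--Penrose inverse $\Gamma^+$, the map $v\mapsto-\Gamma^+(\Psi(u)+r(v))$ therefore sends the ball of radius $2|\Psi(u)|/\sigma$ into itself. By Brouwer's theorem it has a fixed point $v$, and then $\Psi(u+v)=0$. So $|\tilde u-u|\le C|R|/\sqrt k$ on $\Omega$, and there
\[
|\varphi(\tilde u)-\varphi(u)|\le(1+|u|+|\tilde u|)\,|\tilde u-u|\le C|R| .
\]
Outside $\Omega$ we use $|\varphi(\tilde u)-\varphi(u)|^2\le C(k^2+R^2)$. Together these bounds give
\begin{equation}\label{eq:couple}
\E|\varphi(\tilde u)-\varphi(u)|^2\le C .
\end{equation}

Let $u$ take the values $u^{(j)}$ with probabilities $\pi_j$. Form the two matrices with rows $\sqrt{\pi_j}\,\varphi(u^{(j)})^\top$ and $\sqrt{\pi_j}\,\varphi(\tilde u^{(j)})^\top$. By Mirsky (1960), the Euclidean distance between their ordered vectors of singular values is at most their distance in $\|\cdot\|_F$, which is bounded by \eqref{eq:couple}. By \eqref{eq:frob} and $|\sqrt\nu-1|\le|\nu-1|$, the first of these vectors is within distance $C$ of $(1,\dots,1)$. The second vector is $(\sqrt{\nu_i})$. Hence $\Delta\le C$.
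\end{proof}

The same construction evaluates the optimum. We measure the size of the effects by
\[
L=1+(\|A\|+|b|)\max_{x\in\Ball}\big|(\log\lambda)'(\eta(x))\big| .
\]

\begin{theorem}\label{T4}
Assume \eqref{eq:curved}. Then
\[
(kL)^{-C}\le\frac{\det M(\xi^*)}{\lambda(c)^p\,(2/e)^k\,(\det\Sigma)^{k+2}}\le k^{C}.
\]
\end{theorem}

\begin{proof}
Extend the vector $\varphi$ of the last proof by $1$ and $(|u|^2-k)/\sqrt{2k}$. The resulting basis is orthonormal for the standard normal distribution of $u$, and so is the basis $1$, $u_i$, $u_iu_j$, $(u_i^2-1)/\sqrt2$. Let $\bar M$ be the information matrix in the extended basis, with intensity $q$. The substitution $x=m+\Sigma^{1/2}u$ acts on quadratic polynomials with determinant $(\det\Sigma)^{(k+2)/2}$. Therefore
\[
\det M=\lambda(c)^p\,2^k(\det\Sigma)^{k+2}\det\bar M .
\]

For any design, the $\varphi$-block of $\bar M$ has determinant at most $e^{T-p'}=e^{1-k}$. The two other diagonal entries are at most $(k+1)^3$, because $\chi\le1$. Fischer's inequality gives the upper bound.

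For the lower bound fix $x^0\in\Con$. Let $v_0=0$, and let $v_1,\dots,v_k$ be the standard unit vectors. Let $\xi_1$ be uniform on the $p$ points
\[
x=(1-1/L)x^0+v/L,\qquad v=(v_i+v_j)/2,\quad 0\le i\le j\le k .
\]
They lie in $\Ball$ within distance $2/L$ of $x^0$. Since $\log q$ has Lipschitz constant at most $2L$ on $\Ball$, we have $q\ge e^{-4}$ at these points. The coefficients of a quadratic polynomial in $v$ are bounded by an absolute multiple of its largest modulus at these points. Now substitute $v=L(m+\Sigma^{1/2}u)-(L-1)x^0$, where $|m|$, $\|\Sigma\|$ and $|x^0|$ are at most one. It follows that the Gaussian $L^2$-norm of the polynomial is at most $(kL)^C$ times that largest modulus. Hence $\bar M(\xi_1)\succeq(kL)^{-C}I$. This settles the case $k<k_0(\kappa)$.

For $k\ge k_0(\kappa)$ take $\xi=(1-1/p)\xi_0+\xi_1/p$, with $\xi_0$ from Theorem~\ref{T3}. We use $s$ and $G_+$ as in Lemma~\ref{L3}. By interlacing, the product of the $p-s$ largest eigenvalues of $\bar M(\xi)$ is at least $(1-1/p)^{p}\det G_+$. By \eqref{eq:spec},
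\[
\log\det G_+\ge T-p-3\Delta\ge-k-C .
\]
The remaining $s\le C$ eigenvalues are at least $(kL)^{-C}$.
\end{proof}

The second term in \eqref{eq:complete} gives information on the optimal designs themselves.

\begin{corollary}\label{C1}
Put $\varepsilon_k=(4\log k+5)/k$ in general, and $\varepsilon_k=Ck^{-2}\log k$ under \eqref{eq:curved}. Every locally $D$-optimal design satisfies $\int(1-\chi)\,\D\xi^*\le2\varepsilon_k$. In particular, for $t>0$,
\[
\xi^*\big\{\mu(1-|x|^2)\ge t\big\}\le\frac{2\varepsilon_k}{1-e^{-2t}} .
\]
\end{corollary}

\begin{proof}
In the proofs of Theorems~\ref{T2} and~\ref{T3} the right-hand side of \eqref{eq:complete} is at most $p\varepsilon_k$, and $p\le2T$. The second claim follows from Lemma~\ref{L2} and Markov's inequality.
\end{proof}

\section{Logit, probit and Poisson model}\label{sec:ex}

The intensity functions of these models are
\[
\lambda_{\mathrm{logit}}(t)=\frac1{4\cosh^2(t/2)},\qquad
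\lambda_{\mathrm{probit}}(t)=\frac{\phi(t)^2}{\Phi(t)\Phi(-t)},\qquad
\lambda_{\mathrm{Poisson}}(t)=e^t ,
\]
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The first and third are clearly log-concave. For the probit model $(\log\lambda)''(t)=-2+r'(t)+r'(-t)$ with $r=\phi/(1-\Phi)$, and $r'<1$ by Sampford (1953). Direct differentiation also gives (A4) for the negative binomial intensity $e^t/(1+ae^t)$, $a>0$, and the complementary log-log intensity $e^{2t}/(\exp(e^t)-1)$.

In the Poisson model $\gamma=\frac12$, so only the equation for $\mu$ has to be solved. In the logit model $\gamma=-\frac12\tanh(c/2)$. In both models $\lambda^{-1/2}$ solves $y''=y/4$. With $v=(\eta-c)/2$, equation \eqref{eq:id1} therefore gives
\[
\sqrt\chi\le\frac{1-2\gamma v}{\cosh v-2\gamma\sinh v}\le(1+|v|)e^{-|v|},
\]
since the fraction is monotone in $\gamma\in[-\frac12,\frac12]$. By Corollary~\ref{C1},
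\[
\xi^*\{|\eta-c|\ge t\}\le\frac{2\varepsilon_k}{1-(1+t/2)^2e^{-t}} .
\]
So for large $k$ every optimal design takes almost all observations at almost the same value of the predictor.

\medskip
Condition \eqref{eq:curved} is the typical case. Let $\mathrm{sd}(A)$ be the standard deviation of the eigenvalues of $A$. From \eqref{eq:Bg},
\begin{equation}\label{eq:kappa}
\frac{|g|}{\|B\|_F}\le\frac{2\,(\|\Sigma\|\,\|\Sigma^{-1}\|)^{3/2}}{\sqrt{\tr\Sigma}}\cdot\frac{|b|}{\mathrm{sd}(A)} .
\end{equation}
Consider the logit or Poisson model, and draw all coefficients except $\beta_0$ independently from $N(0,\omega^2/k)$ with fixed $\omega>0$. This scaling keeps the variation of $\eta$ on the ball bounded. As $k\to\infty$, the spectral distribution of $A$ converges in probability to the semicircle law on $[-\omega,\omega]$, and the extreme eigenvalues converge to $\pm\omega$ (Anderson et al., 2010). Also $|b|/\mathrm{sd}(A)\to1$.

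The integral of $(t-a)^{-2}$ under the semicircle law diverges as $t\downarrow\omega$, and $b$ is independent of $A$. So for some $t_0>\omega$ we have $|(\pm t_0I-A)^{-1}b|>1$ with probability tending to one. Then $|m|\le1$ forces $\mu\ge t_0|\gamma|$, which bounds $\|\Sigma\|\,\|\Sigma^{-1}\|$. Further $\mu\le3L$, since a larger $\mu$ would give $\rho<1$. This bounds $\tr\Sigma$ from below. By \eqref{eq:kappa}, condition \eqref{eq:curved} holds with probability tending to one, with $\kappa$ depending on $\omega$ only.

\medskip
As an example take the Poisson model with even $k$ and the saddle
\[
\eta(x)=2\sqrt2\,\Big(\sum_{i\le k/2}x_i^2-\sum_{i>k/2}x_i^2\Big).
\]
Here \eqref{eq:system} reads $k\mu=(k+1)(\mu^2-2)$. Thus $\mu\to2$ and $c\to2$, while $k\Sigma_{ii}\to1\pm1/\sqrt2$ in the two groups of factors. The factorial design with levels $\pm\Sigma_{ii}^{1/2}$ lies on the contour. By Theorem~\ref{T4}, $k^2\det M(\xi^*)^{1/p}\to e^2/2$, whereas for constant intensity one the limit is $1$.

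Now let $\xi_{\mathrm{lin}}$ be the optimal design for constant intensity (Kiefer, 1961), which mixes the centre with the uniform distribution on the sphere. By the equivalence theorem and the inequality of arithmetic and geometric means, inserting the intensity $e^\eta$ multiplies its criterion value by at most $\int e^\eta\,\D\xi_{\mathrm{lin}}$. This integral tends to one. So the efficiency of the classical design is asymptotically at most $2/e^2\approx0.27$, while that of the designs above tends to one.

\section{Summary and Discussion}

We have shown that second-order non-linear models on the ball have nearly $D$-optimal designs of a simple form, whatever the parameters are. Almost all weight lies on one contour of the predictor, and finding this contour takes one spectral decomposition and two scalar equations. As Radloff and Schwabe expected, a design on the sphere alone is not enough. But at most $2k$ further points are needed, and only boundedly many for curved predictors. Since the model is invariant under affine transformations, all results carry over to ellipsoids.

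The bounds hold for every $k$ but are informative only for large $k$. We have not tried to optimize the constant in Theorem~\ref{T3}, and the exact optimum for fixed $k$ is not determined here. The added points in Lemma~\ref{L3} are defined by a maximization. Under \eqref{eq:curved} this can be avoided: the design in the proof of Theorem~\ref{T4} uses explicit points instead and has efficiency $1-O(k^{-2}\log(kL))$.

Two questions seem natural. The first is whether a bounded number of contours gives a loss of order $k^{-2}\log k$ also for nearly linear predictors. The second is what happens for cubic predictors, for which the quadratic identity \eqref{eq:id1} has no evident counterpart.

\end{document}
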